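\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\widetilde X}
\newcommand{\IAL}{\mathrm{IAL}}
\newcommand{\RE}{\mathrm{RE}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Sharp Thresholds for Model Selection Consistency\\ in Cointegrating Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the coefficients of a high-dimensional cointegrating regression can be if the model is to be selected correctly. There are $T$ observations, $n_1$ candidate $I(1)$ variables of which at most $s_1$ are relevant, and $n_2$ candidate $I(0)$ variables. An iterated adaptive Lasso on filtered data is sign consistent once the non-zero $I(1)$ and $I(0)$ coefficients exceed constant multiples of $\sqrt{s_1}\log(n_1)/T$ and $\sqrt{\log(n_2)/T}$. No irrepresentable condition is needed. The $I(1)$ variables may be endogenous, their relevant number may diverge, and under light tails the number of candidates may grow exponentially. Both rates are optimal. In the Gaussian model we also find the constant for the $I(1)$ variables: the minimax probability of a selection error drops from one to zero at $2\sqrt{s_1}\log(n_1/s_1)/T$. Under endogeneity, even OLS on the true variables can give the wrong sign to coefficients of order $o(s_1/T)$.
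\end{abstract}

\section{Introduction}

A long-run relation among economic series usually involves few of the series that are available. When the candidates outnumber the observations, the relevant ones are commonly chosen by shrinkage. The Lasso \citep{tib} and the adaptive Lasso \citep{zou} minimize
\begin{equation}\label{eq:al}
\frac1{2N}\|Y-W\theta\|^2+\lambda\sum_j\omega_j|\theta_j|,
\end{equation}
where $W$ has $N$ rows. The Lasso takes $\omega_j=1$ and needs an irrepresentable condition to recover the signs of the coefficients \citep{zy}. The adaptive Lasso computes the weights from a preliminary estimate.

\citet{mendes} studies the adaptive Lasso in a regression with both $I(1)$ and $I(0)$ variables. The main theorem of that paper states sign consistency when the number of relevant $I(1)$ variables is fixed, the number of $I(1)$ candidates is sub-linear in $T$, and the number of $I(0)$ candidates is polynomial. It assumes that the errors are uncorrelated with the increments of the $I(1)$ variables, that a weak irrepresentable condition holds, and that suitable weights are available.

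Later work has relaxed several of these requirements. \citet{lsg} and \citet{gp} study selection with a fixed number of persistent regressors, and \citet{sw} let that number grow more slowly than $T$. \citet{wijler}, \citet{ms} and \citet{glms} bound the estimation error of the Lasso when there are more persistent regressors than observations. For $s$ relevant unit-root regressors among $n$, Theorem~1 of \citet{ms} gives a Euclidean error of order $s^{3/2}(\log n)^{2+c}/T$, with $c\ge0$ depending on the serial correlation, provided $s=O(T^{1/4-\zeta})$ for some $\zeta>0$. Thresholding then recovers coefficients above this level. Most recently, \citet{clms} show that, under a minimal signal condition, the global minimizer of a constrained folded concave criterion coincides with the oracle OLS estimator with probability tending to one. These are sufficient conditions. We know of no earlier work that identifies the signal strength needed for selection among many $I(1)$ variables.

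In this paper we identify it. Theorem~\ref{thm:sel} shows that a polynomial-time adaptive Lasso is sign consistent when the smallest non-zero $I(1)$ and $I(0)$ coefficients satisfy
\[
\beta_*\ge C\,\frac{\sqrt{s_1}\,\log n_1}{T},\qquad \gamma_*\ge C\sqrt{\frac{\log n_2}{T}} .
\]
The weights are constructed, no irrepresentable condition is used, and the $I(1)$ variables may be endogenous. The first level is below the one that follows from \citet{ms} by a factor of at least $s_1\log n_1$. Theorem~\ref{thm:sharp} shows that neither rate can be improved and gives the exact constant for $\beta_*$ in the Gaussian model. Proposition~\ref{p:ols} shows that, when $s_1\gg(\log n_1)^2$, an estimator that coincides with the oracle OLS estimator cannot in general be sign consistent at this level.

The method reduces the sample to about $s_1\log n_1$ weighted block sums. The filter is the pre-averaging of \citet{jacod}. Low-frequency transformations of cointegrating regressions are used by \citet{phillips} and \citet{hs}, and \citet{ms} use about $s\log n$ low frequencies in the proof of their restricted eigenvalue bound. The reweighting scheme is the multi-stage relaxation of \citet{zhang}. These tools give Euclidean error bounds, but thresholding such a bound loses a factor $\sqrt{s_1}$. To avoid the loss we must control each coordinate with very few filtered observations, while the filtered regressors and errors are dependent. We do so through a symmetry. Exchanging two innovations placed symmetrically in a block leaves the leading part of the filtered regressors unchanged and reverses their contribution to the filtered error. Hence that error behaves as if it were strictly exogenous and sub-Gaussian.

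Like \citet{mendes}, we take the orders of integration as known. We exclude cointegration among the regressors and local unit roots, both of which \citet{clms} allow. We use linear processes, as do \citet{ms} and \citet{clms}, whereas \citet{mendes} uses mixing conditions and asks for fewer moments. Neither class of processes contains the other.

Section~\ref{s:model} describes the model and the estimator, and Section~\ref{s:main} states the results. Section~\ref{s:impl} comments on implementation and Section~\ref{s:conc} concludes. All proofs are in the appendix.

\section{Penalized Cointegration}\label{s:model}

We observe, for $t=1,\dots,T$,
\begin{equation}\label{eq:model}
y_t=\alpha_0+\beta_0'x_t+\gamma_0'z_t+u_t,\qquad x_t=x_{t-1}+v_t,
\end{equation}
with $x_t\in\R^{n_1}$, $z_t\in\R^{n_2}$, and arbitrary $\alpha_0$ and $x_0$. Put $n=n_1+n_2$ and $w_t=(u_t,v_t',z_t')'$. Dimensions, parameters and distributions may all depend on $T$, but the constant $K\ge1$ below does not. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The abbreviation w.p.a.1 means with probability approaching one.

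\begin{assumption}[DGP]\label{a:dgp}\leavevmode
\begin{enumerate}
\item $w_t=\sum_{h\ge0}\Psi_h\eps_{t-h}$, where the vectors $\eps_t$ are i.i.d.\ with mean zero and identity covariance, and $\sum_{h\ge0}(1+h)\|\Psi_h\|\le K$.
\item $\nu_4\le K$, where $\nu_p=\sup_{\|a\|=1}\|a'\eps_t\|_{L^p}$.
\item Let $\Psi=\sum_h\Psi_h$ have row blocks $\Psi_u,\Psi_v,\Psi_z$. The eigenvalues of the long-run covariance $\Psi_v\Psi_v'$ are at least $1/K$.
\item The eigenvalues of $\Sigma=\E z_tz_t'$ are at least $1/K$, and $\E z_tu_t=0$.
\end{enumerate}
\end{assumption}

The coordinates of $\eps_t$ need not be independent. The error $u_t$ may be correlated with $v_s$ for all $s$ and with $z_s$ for all $s\neq t$.

Let $S_1$ and $S_2$ be the supports of $\beta_0$ and $\gamma_0$, and put $\beta_*=\min_{j\in S_1}|\beta_{0j}|$ and $\gamma_*=\min_{j\in S_2}|\gamma_{0j}|$.

\begin{assumption}\label{a:par}
There are known integers $1\le s_i\le n_i$ and a known number $\sigma$ such that $|S_i|\le s_i$, $i=1,2$, and $1+\|\gamma_0\|\le\sigma$.
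\end{assumption}

All three bounds may diverge, and the size of $\beta_0$ is unrestricted. Put $L=\log(nT)$ and fix sequences $\ell_i\to\infty$ with $\log n_i\le\ell_i\le L$. If $n_i\to\infty$, one takes $\ell_i=\log n_i$. Given constants $A_0,A_1,A_2\ge1$, let
\[
m=\lceil A_0s_1\ell_1\rceil,\quad b=\lfloor T/m\rfloor,\quad N=mb,\quad
\lambda_1=\frac{A_1}{b}\sqrt{\frac{\ell_1}{m}},\quad \lambda_2=A_1\sqrt{\frac{\ell_2}{T}} .
\]
When $m=o(T)$ we have $\lambda_1\sim A_1\sqrt{A_0}\,\sqrt{s_1}\,\ell_1/T$.

Stack the first $N$ observations in $y,X,Z,u,V$ and divide them into $m$ blocks of length $b$. For a series $a_t$, write $a_{ki}=a_{(k-1)b+i}$. Let $\phi_i=\sin^2(\pi i/b)$ for $0\le i\le b$ and $\phi_i=0$ for all other integers, and define
\[
f_i=\phi_{i-1}/\sqrt b,\qquad g_i=\sqrt b\,(\phi_{i-1}-\phi_i),\qquad (Ga)_k=\sum_{i=1}^bg_ia_{ki},\qquad F=G/b .
\]
The filter $F$ removes constants. By summation by parts, the $k$th row of $\tX=FX$ is $\sum_if_iv_{ki}'$. Hence
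\begin{equation}\label{eq:filtered}
Fy=\tX\beta_0+b^{-1}G(Z\gamma_0+u)
\end{equation}
is a stationary regression with $m$ observations and noise of order $\sigma/b$. For the $I(0)$ variables we use the $N\times N$ matrix $H$ that subtracts from each observation the mean of its block.

The \emph{iterated adaptive Lasso} $\IAL(Y,W,\lambda,s)$ is computed as follows. Start from $\theta^{(0)}=0$. For $r=1,\dots,\lfloor\log_4s\rfloor+2$, let $\theta^{(r)}$ be any minimizer of \eqref{eq:al}, normalized by the number of rows of $W$, with
\[
\omega_j=\mathbf 1\{|\theta_j^{(r-1)}|\le A_2\lambda\}.
\]
Return the last iterate. The first iterate is the Lasso. Our estimator has three steps.
\begin{enumerate}
\item Let $\tilde\beta$ be the Lasso of $Fy$ on $\tX$ with penalty $\sigma\lambda_1$.
\item Let $\hat\gamma=\IAL\big(H(y-X\tilde\beta),\,HZ,\,\lambda_2,\,s_2\big)$.
\item Let $\hat\beta=\IAL\big(F(y-Z\hat\gamma),\,\tX,\,\lambda_1,\,s_1\big)$.
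\end{enumerate}

\begin{definition}
An estimator $\hat\theta$ is \emph{sign consistent} for $\theta_0$ if $\Pr(\sgn\,\hat\theta=\sgn\,\theta_0)\to1$, where signs are taken coordinatewise and $\sgn\,0=0$. A matrix $W$ with $N$ rows satisfies $\RE(s,\kappa)$ if $\|W\delta\|^2/N\ge\kappa\|\delta\|^2$ whenever $\|\delta\|_1\le4\sqrt s\|\delta\|$.
\end{definition}

The next proposition is deterministic. Part (a) is the usual Lasso bound and part (b) is a version of the argument of \citet{zhang}.

\begin{proposition}\label{p:det}
Let $W$ have $N$ rows and satisfy $\RE(s,\kappa)$, and let $\theta_0$ have support $S$ with $|S|\le s$. Let $\theta^\circ$ be the least squares estimator restricted to $S$.
\begin{itemize}
\item[(a)] If $\|W'(Y-W\theta_0)\|_\infty\le N\lambda/2$, the Lasso error $\delta$ satisfies $\|\delta\|\le3\lambda\sqrt s/(2\kappa)$ and $\|\delta\|_1\le4\sqrt s\|\delta\|$.
\item[(b)] Suppose that $A_2\ge2/\kappa$ and
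\[
\|W'(Y-W\theta^\circ)\|_\infty\le N\lambda/2,\qquad\|\theta^\circ-\theta_0\|_\infty\le\lambda/2,\qquad\min_{j\in S}|\theta_{0j}|\ge(2A_2+1)\lambda .
\]
Then $\IAL(Y,W,\lambda,s)=\theta^\circ$ and $\sgn\,\theta^\circ=\sgn\,\theta_0$.
\end{itemize}
\end{proposition}

\section{Model Selection Consistency and Oracle Property}\label{s:main}

The number of variables that can be handled depends on the tails of the innovations. For $p=p_T\in[4,L]$ put
\[
M=\nu_p(nTL)^{1/p},\qquad \Lambda=M^2+\nu_p^2n^{4/p}.
\]

\begin{assumption}\label{a:growth}
For some such $p$, $(\sigma s_1+s_2)\Lambda L^2=o(\sqrt T)$.
\end{assumption}

For sub-exponential innovations $\nu_p=O(p)$, and the choice $p=L$ reduces the assumption to $(\sigma s_1+s_2)L^4=o(\sqrt T)$. With bounded $s_1,s_2,\sigma$, this permits $\log n=o(T^{1/8})$. With polynomial $n$ it permits, up to logarithms, $s_1$ and $s_2$ of order $T^{1/2}$ if $\|\gamma_0\|$ is bounded, and of order $T^{1/3}$ if only $\|\gamma_0\|_\infty$ is bounded. If $n\le T^c$ and $s_1,s_2,\sigma$ are bounded, it is enough that $\nu_p$ be bounded for one $p>\max(4c+4,8c)$.

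\begin{theorem}[Model Selection Consistency]\label{thm:sel}
Fix $A_0,A_1,A_2$ larger than a constant that depends only on $K$, and let $A_3=4A_1A_2\sqrt{A_0}$.
\begin{itemize}
\item[(a)] Under Assumptions \ref{a:dgp}--\ref{a:growth}, $(\hat\beta,\hat\gamma)$ is sign consistent for $(\beta_0,\gamma_0)$ provided that
\begin{equation}\label{eq:betamin}
\beta_*\ge A_3\frac{\sqrt{s_1}\,\ell_1}{T}\qquad\text{and}\qquad\gamma_*\ge A_3\sqrt{\frac{\ell_2}{T}} .
\end{equation}
\item[(b)] Suppose only that Assumption \ref{a:dgp}(1)--(3) holds, that $|S_1|\le s_1$ and $1+\|\gamma_0\|\le\sigma$, and that
\begin{equation}\label{eq:weak}
s_1ML=o(\sqrt T).
\end{equation}
If $\beta_*\ge A_3\sigma\sqrt{s_1}\,\ell_1/T$, then $\IAL(Fy,\tX,\sigma\lambda_1,s_1)$ is sign consistent for $\beta_0$.
\end{itemize}
\end{theorem}

Part (b) covers regressions without $I(0)$ variables, where $\sigma=1$. With $2d\ge4$ bounded moments and bounded $s_1$, it allows $n=O(T^c)$ for every $c<d-1$.

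\begin{theorem}[Oracle Property]\label{thm:oracle}
Under the conditions of Theorem \ref{thm:sel}(a), the following hold for deterministic unit vectors $\delta_i\in\R^{S_i}$.
\begin{itemize}
\item[(a)] W.p.a.1, OLS on the selected variables equals OLS on the true variables.
\item[(b)] If the long-run variance $\omega_u^2=\Psi_u\Psi_u'$ is bounded away from zero, then
\[
\frac{b\,\delta_1'(\hat\beta-\beta_0)_{S_1}}{\big\{\tfrac{\pi^2}{2}\,\omega_u^2\,\delta_1'(\tX_{S_1}'\tX_{S_1})^{-1}\delta_1\big\}^{1/2}}\Rightarrow N(0,1).
\]
\item[(c)] $\sqrt N\,\delta_2'(\hat\gamma-\gamma_0)_{S_2}=N^{-1/2}\,\delta_2'\Sigma_{S_2S_2}^{-1}Z_{S_2}'u+o_p(1)$.
\end{itemize}
\end{theorem}

By (a), the refitted estimator has every limit law that the oracle OLS estimator has. Part (b) shows that $\hat\beta$ itself has no endogeneity bias, even when $|S_1|\to\infty$.

We turn to optimality. By the \emph{Gaussian model} we mean \eqref{eq:model} with $\alpha_0=0$, $x_0=0$ and $w_t$ i.i.d.\ $N(0,I)$. In this model let
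\[
\mathcal R_1(x)=\inf_{\hat\beta}\ \sup\big\{\Pr(\sgn\,\hat\beta\ne\sgn\,\beta_0):\ |S_1|\le s_1,\ \beta_*\ge x,\ \gamma_0=0\big\},
\]
where the infimum is over all estimators. Define $\mathcal R_2(x)$ in the same way for $\gamma_0$, with $\beta_0=0$.

\begin{theorem}[Sharp Threshold]\label{thm:sharp}
Fix $\tau,c_0\in(0,1)$. Suppose that $n_1\to\infty$, $s_1\le n_1^{1-c_0}$ and $s_1\log n_1=o(T)$, and put $x_T=\sqrt{s_1}\log(n_1/s_1)/T$. Then
\[
\mathcal R_1\big((2-\tau)x_T\big)\to1\qquad\text{and}\qquad\mathcal R_1\big((2+\tau)x_T\big)\to0 .
\]
If $n_2\to\infty$, then also $\mathcal R_2\big(\sqrt{(2-\tau)\log(n_2)/T}\big)\to1$.
\end{theorem}

The Gaussian model satisfies Assumption~\ref{a:dgp}, and $\log(n_1/s_1)\ge c_0\log n_1$. In this range both conditions in \eqref{eq:betamin} are therefore necessary up to constants. The threshold for $I(1)$ variables grows with the number of relevant variables, unlike the one for $I(0)$ variables. The reason is that a random walk with increments of size $\|\beta_0\|$, observed in unit noise, carries about $T\|\beta_0\|/2$ nats of information. This is linear in $\|\beta_0\|$ rather than quadratic, and it has to exceed $\log\binom{n_1}{s_1}$.

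The last result explains why we do not apply the penalty to the regression in levels.

\begin{proposition}\label{p:ols}
Let $n_2=0$, $\alpha_0=0$, $x_0=0$ and $u_t=v_{1t}+e_t$, with $(e_t,v_t')'$ i.i.d.\ $N(0,I)$. Suppose that $|S_1|=s_1\to\infty$, $s_1=o(T)$, and $\beta_{01}<0$ with $|\beta_{01}|=o(s_1/T)$. Then the OLS estimate of $\beta_{01}$ from the regression on the true variables, with or without an intercept, is positive w.p.a.1.
\end{proposition}

For example, take $n_1=T^2$ and $s_1=\lfloor T^{1/3}\rfloor$ in this model. An estimator that equals the oracle OLS estimator w.p.a.1 gives the wrong sign to a negative $\beta_{01}$ of order $o(T^{-2/3})$. The estimator of Theorem~\ref{thm:sel}(b) is sign consistent down to order $T^{-5/6}\log T$.

\section{Implementation}\label{s:impl}

\subsection{Algorithm}
The estimator solves $O(1+\log s_1+\log s_2)$ weighted Lasso problems. Each involves variables of a single order of integration, so standard solvers apply. The estimator that attains the constant $2$ in Theorem~\ref{thm:sharp} is different: it searches over subsets and serves to locate the threshold.

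\subsection{Choosing the regularization parameters}
The procedure uses the upper bounds $s_1,s_2,\sigma$ and constants that depend on $K$. Conservative values of $s_2$ and $\sigma$ do not change \eqref{eq:betamin}, as long as Assumption~\ref{a:growth} holds. A conservative $s_1$ raises the detectable signal in proportion to $\sqrt{s_1}$. We do not analyze data-driven tuning and report no simulations.

\section{Conclusion}\label{s:conc}

Selecting $s_1$ out of $n_1$ integrated regressors requires coefficients of order $\sqrt{s_1}\log(n_1)/T$. A filtered adaptive Lasso succeeds at this order under endogeneity and serial correlation, and at the same time selects the stationary regressors at their optimal rate. We leave open whether the constant $2$ can be attained in polynomial time when $s_1\to\infty$, and what the threshold is when the regressors are cointegrated among themselves.

\appendix
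\section{Proof of Theorems \ref{thm:sel} and \ref{thm:oracle}}

In this appendix $C$ denotes constants that depend only on $K$, and $T$ is large. We write $\iota_j$ for a coordinate vector, $P_W$ for the projection on the columns of $W$, and $W^+=(W'W)^{-1}W'$. We often use that the maximum of $J$ variables with $L^r$ norms at most $x$ has $L^r$ norm at most $J^{1/r}x$. Besides the inequalities of Hoeffding and Bernstein, we need the following results.

\begin{itemize}
\item[(F1)] \citep{rio} For martingale differences $D_t$ and $r\ge2$, $\|\sum D_t\|_{L^r}^2\le(r-1)\sum\|D_t\|_{L^r}^2$.
\item[(F2)] \citep[Lemma 8]{cck} For independent centered $\xi_t\in\R^J$, $J\ge2$,
\[
\E\Big\|\sum_t\xi_t\Big\|_\infty\le C\Big(\max_j\sum_t\E\xi_{tj}^2\Big)^{1/2}\sqrt{\log J}+C\big(\E\max_{t,j}\xi_{tj}^2\big)^{1/2}\log J .
\]
\item[(F3)] (\citealp{mendelson}; see \citealp[Proposition 5.1]{tropp15}) Let $W$ have i.i.d.\ rows $\xi_1',\dots,\xi_m'$, and let $\varsigma_k$ be independent random signs. If $\Pr(|\delta'\xi_1|\ge2c)\ge Q$ for all $\delta$ in a set $\mathcal D$, then with probability at least $1-e^{-x^2/2}$,
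\[
\inf_{\delta\in\mathcal D}\|W\delta\|\ge cQ\sqrt m-2\,\E\sup_{\delta\in\mathcal D}m^{-1/2}\sum_k\varsigma_k\delta'\xi_k-cx .
\]
\item[(F4)] \citep{freedman} If $D_t\le\bar y$ and $\E(D_t|\F_{t-1})\le0$, then
\[
\Pr\Big(\sum D_t\ge x,\ \sum\E(D_t^2|\F_{t-1})\le\bar v\Big)\le\exp\{-x^2/(2\bar v+2x\bar y)\}.
\]
\item[(F5)] \citep[Theorem 5.1]{tropp16} For independent $\xi_k\in\R^J$,
\[
\E\Big\|\sum_k\xi_k\xi_k'\Big\|\le2\Big\|\sum_k\E\xi_k\xi_k'\Big\|+C\log(2J)\,\E\max_k\|\xi_k\|^2 .
\]
\end{itemize}

\begin{proof}[Proof of Proposition \ref{p:det}]
Put $\hat\Sigma=W'W/N$. For (a), multiply the Karush--Kuhn--Tucker (KKT) equations by $\delta$ to get
\[
0\le\delta'\hat\Sigma\delta\le\tfrac32\lambda\|\delta_S\|_1-\tfrac12\lambda\|\delta_{S^c}\|_1 .
\]
Thus $\|\delta\|_1\le4\|\delta_S\|_1\le4\sqrt s\|\delta\|$, and then $\kappa\|\delta\|^2\le\frac32\lambda\sqrt s\|\delta\|$.

For (b), let $B_r$ be the set of unpenalized coordinates in iteration $r$, and let $D_r$ be the symmetric difference of $B_r$ and $S$. Then $D_1=S$. Suppose that $|D_r|\le s$. Put $\delta=\theta^{(r)}-\theta^\circ$ and $\xi=W'(Y-W\theta^\circ)/N$, so that $\xi_S=0$. The KKT equations read $(\hat\Sigma\delta)_j=\xi_j-\lambda\omega_j\zeta_j$, where $|\zeta_j|\le1$, and $\zeta_j\delta_j=|\delta_j|$ for $j\notin S$. Therefore
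\[
0\le\delta'\hat\Sigma\delta\le\lambda\|\delta_{D_r}\|_1-\tfrac12\lambda\|\delta_{(S\cup B_r)^c}\|_1 .
\]
Since $|S\cup B_r|\le2s$, we get $\|\delta\|_1\le(\sqrt2+2)\sqrt s\|\delta\|$, and so $\|\delta\|\le\lambda|D_r|^{1/2}/\kappa$.

On $S$ we have $|\theta_j^\circ|>2A_2\lambda$. Hence each $j\in D_{r+1}$ has $|\delta_j|>A_2\lambda$, and $|D_{r+1}|\le|D_r|/(A_2\kappa)^2\le|D_r|/4$. In the last iteration $D_r$ is empty, so $\delta=0$. The statement on signs is immediate.
\end{proof}

Assumption~\ref{a:growth} implies \eqref{eq:weak}. Since $M\ge1$ and $m=O(s_1L)$, \eqref{eq:weak} gives
\begin{equation}\label{eq:rates}
N\sim T,\qquad 1/b=O(s_1L/T),\qquad mM^2=o(b),\qquad s_1LM=o(b).
\end{equation}
Put $\bar f_i=(\phi_{i-1}+\phi_i)/(2\sqrt b)$ and $i^*=b+1-i$. Because $\phi_{b-i}=\phi_i$,
\begin{equation}\label{eq:sym}
\bar f_{i^*}=\bar f_i,\qquad g_{i^*}=-g_i .
\end{equation}
Also $|\bar f_i|\le b^{-1/2}$, $|g_i|\le\pi b^{-1/2}$, $\|\bar f\|^2\to3/8$ and $\|g\|^2\to\pi^2/2$. The first lemma is a form of the Beveridge--Nelson approximation \citep{ps}.

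\begin{lemma}\label{l:bn}
Let $(d,\bar d)$ be $(f,\bar f)$ or $(g,g)$. Under Assumption \ref{a:dgp}(1), for $\|a\|\le1$ and $r\ge2$,
\[
\Big\|\sum_id_i\,a'w_{ki}-\sum_i\bar d_i\,a'\Psi\eps_{ki}\Big\|_{L^r}\le C\sqrt r\,\nu_r/b .
\]
\end{lemma}

\begin{proof}
The difference equals $\sum_h\sum_{i\in\mathbb Z}(d_{i+h}-\bar d_i)\,a'\Psi_h\eps_{ki}$. The function $\sin^2(\pi x)\mathbf 1_{[0,1]}(x)$ has a bounded Lipschitz derivative on $\R$. Hence $|d_{i+1}-d_i|$ and $|d_i-\bar d_i|$ are at most $Cb^{-3/2}$, and each is non-zero for at most $b+1$ indices. It follows that $\|d_{\cdot+h}-\bar d\|\le C(1+h)/b$. Apply (F1) for each $h$ and sum over $h$.
\end{proof}

The next lemma is the main step. In it $S=S_1$.

\begin{lemma}\label{l:key}
Suppose that Assumption \ref{a:dgp}(1)--(3) and \eqref{eq:weak} hold, that $|S|\le s_1$, and that $A_0$ exceeds a constant depending on $K$. Let $U\in\R^m$ have entries $U_k=\sum_ig_i\,a'w_{ki}+r_k$, where $a$ is deterministic with $\|a\|\le1$ and $r$ is any random vector with $\|r\|=o_p(1)$. There is $\kappa>0$, depending only on $K$, such that the following hold.
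\begin{itemize}
\item[(a)] W.p.a.1, $\tX$ satisfies $\RE(s_1,\kappa)$.
\item[(b)] W.p.a.1, each of $\|\tX'U\|_\infty/m$, $\|\tX'(I-P_{\tX_S})U\|_\infty/m$ and $\|\tX_S^+U\|_\infty$ is at most $C\sqrt{\ell_1/m}$.
\item[(c)] If $\omega^2=\|\Psi'a\|^2$ is bounded away from zero and $\delta\in\R^S$ is a deterministic unit vector, then $\delta'\tX_S^+U/\{\frac{\pi^2}2\omega^2\delta'(\tX_S'\tX_S)^{-1}\delta\}^{1/2}\Rightarrow N(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: independent blocks.} Let $X^\circ$ have the i.i.d.\ rows $\xi_k'$, where $\xi_k=\sum_i\bar f_i\Psi_v\eps_{ki}$. Put $\eta_t=a'\Psi\eps_t$ and $U_k^\circ=\sum_ig_i\eta_{ki}$. Define
\[
\Delta=\sqrt{s_1}\,\max_{k,j}|\tX_{kj}-X^\circ_{kj}| .
\]
Lemma~\ref{l:bn} with exponent $p$ gives $\Delta=O_p(\sqrt{s_1L}\,M/b)$. With exponent $2$ it gives $\|U-U^\circ\|\le\|r\|+O_p(\sqrt m/b)$. By \eqref{eq:rates},
\begin{equation}\label{eq:close}
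\sqrt m\,\Delta=o_p(1),\qquad\|U-U^\circ\|=o_p(1).
\end{equation}

\emph{Step 2: restricted eigenvalue.} Let $\mathcal D=\{\delta:\|\delta\|=1,\ \|\delta\|_1\le4\sqrt{s_1}\}$. For unit $\delta$ the variance of $\delta'\xi_k$ is at least $1/(4K)$, and (F1) gives $\|\delta'\xi_k\|_{L^4}\le\sqrt3K\|\delta'\xi_k\|_{L^2}$. By the Paley--Zygmund inequality, the hypothesis of (F3) holds with $c,Q>0$ depending only on $K$.

Given the signs, $m^{-1/2}\sum_k\varsigma_k\xi_k$ is a sum of $N$ independent vectors $\Psi_v\eps_t$ with weights of size at most $N^{-1/2}$. By (F2) its expected sup-norm is at most $C(\sqrt{\ell_1}+M\ell_1/\sqrt N)\le C\sqrt{\ell_1}$. Now (F3) with $x=Q\sqrt m/2$ gives, w.p.a.1,
\[
\inf_{\delta\in\mathcal D}\|X^\circ\delta\|\ge cQ\sqrt m/2-C\sqrt{s_1\ell_1}\ge cQ\sqrt m/4
\]
for large $A_0$. On $\mathcal D$ we have $\|(\tX-X^\circ)\delta\|\le4\sqrt m\,\Delta$. So both $X^\circ$ and $\tX$ satisfy $\RE(s_1,\kappa)$ w.p.a.1, with $\kappa=(cQ/8)^2$. This proves (a).

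\emph{Step 3: column norms.} With probability at least $1-1/L$, all the variables $(\Psi_v\eps_t)_j$, $1\le t\le N$, are at most $KM$ in absolute value. Replace each by zero when it exceeds this level. The truncated variables have means of size at most $KM/(nTL)$.

For a unit vector $\zeta\in\R^m$, the product $\zeta'X_j^\circ$ with the $j$th column is a weighted sum of these variables. The weights have Euclidean norm at most $1$ and size at most $b^{-1/2}$. By Bernstein's inequality, the truncated sum is at most $C(\sqrt m+mM/\sqrt b)\le C\sqrt m$, except with probability $2e^{-4m}$. Take a union bound over the $n_1\le e^m$ columns and a $1/2$-net of the sphere with at most $5^m$ points. This gives $\max_j\|X^\circ_j\|\le C\sqrt m$ w.p.a.1. By \eqref{eq:close}, the same holds for $\tX$.

\emph{Step 4: reflection.} Let $\varsigma_{ki}$, for $k\le m$ and $1\le i\le b/2$, be independent random signs, independent of $\eps$. Exchange $\eps_{ki}$ and $\eps_{ki^*}$ whenever $\varsigma_{ki}=-1$. This preserves the law of the innovations. By \eqref{eq:sym}, it leaves $X^\circ$ unchanged and turns $U^\circ_k$ into
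\[
U_k^*=\sum_{i\le b/2}\varsigma_{ki}d_{ki},\qquad d_{ki}=g_i(\eta_{ki}-\eta_{ki^*}).
\]
(If $b$ is odd, the middle weight $g_i$ is zero.) Thus $(X^\circ,U^\circ)$ and $(X^\circ,U^*)$ have the same law. The sum $\sum_id_{ki}^2$ has mean $\|g\|^2\omega^2$ and variance at most $C/b$. As $m/b\to0$, Chebyshev's inequality and a union bound give
\begin{equation}\label{eq:var}
\max_k\Big|\sum_id_{ki}^2-\frac{\pi^2}2\omega^2\Big|=o_p(1).
\end{equation}

For an $m\times n_1$ matrix $W$, consider the list of at most $3n_1$ vectors
\begin{equation}\label{eq:list}
W_j\quad(j\le n_1),\qquad(I-P_{W_S})W_j\quad(j\le n_1),\qquad(W_S^+)'\iota_j\quad(j\in S).
\end{equation}
Write $\zeta^\circ$ for a member of the list when $W=X^\circ/\sqrt m$, and $\tilde\zeta$ for the corresponding member when $W=\tX/\sqrt m$. By Steps 2 and 3, all of these have norm at most $C$ w.p.a.1. Given $\eps$, the product $\zeta^{\circ\prime}U^*$ is a sum of independent signs with fixed coefficients. By \eqref{eq:var}, Hoeffding's inequality and a union bound, $\max|\zeta^{\circ\prime}U^*|\le C\sqrt{\ell_1}$ w.p.a.1. By equality in law, the same holds for $\max|\zeta^{\circ\prime}U^\circ|$.

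\emph{Step 5: return to $\tX$.} For matrices $A,B$ of the same size and full column rank,
\begin{align*}
B^+-A^+&=-B^+(B-A)A^++(B'B)^{-1}(B-A)'(I-P_A),\\
P_B-P_A&=(B^+)'(B-A)'(I-P_A)+(I-P_B)(B-A)A^+ .
\end{align*}
Take $A=X^\circ_S/\sqrt m$ and $B=\tX_S/\sqrt m$. Then $\|B-A\|\le\Delta$, and w.p.a.1 $\|A^+\|,\|B^+\|\le\kappa^{-1/2}$. Hence $\|\tilde\zeta-\zeta^\circ\|\le C\Delta$ throughout the list. Since $\|U^\circ\|=O_p(\sqrt m)$, \eqref{eq:close} gives
\begin{equation}\label{eq:transfer}
\max|\tilde\zeta'U-\zeta^{\circ\prime}U^\circ|\le C\|U-U^\circ\|+C\Delta\|U^\circ\|=o_p(1).
\end{equation}
The coordinates of the three vectors in (b) are the numbers $\tilde\zeta'U/\sqrt m$. This proves (b).

For (c), add $(W_S^+)'\delta$ to the list \eqref{eq:list}. For this vector $\|\zeta^\circ\|^{-1}\le\|A\delta\|=O_p(1)$. Given $\eps$, the ratio $\zeta^{\circ\prime}U^*/\|\zeta^\circ\|$ is a weighted sum of independent signs. Its variance is $\pi^2\omega^2/2+o_p(1)$ by \eqref{eq:var}, and its largest weight is $O_p(M/\sqrt b)=o_p(1)$. The Berry--Esseen theorem gives the normal limit. By equality in law, \eqref{eq:transfer} and $\|\tilde\zeta-\zeta^\circ\|=o_p(1)$, the limit carries over to $\tilde\zeta'U/\|\tilde\zeta\|$. This is (c).
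\end{proof}

\begin{lemma}\label{l:mom}
Let Assumptions \ref{a:dgp} and \ref{a:growth} hold.
\begin{itemize}
\item[(a)] For a deterministic $N\times N$ matrix $A$ and unit vectors $a,c$, let $Q(a,c)=\sum_{s,t}A_{st}(a'w_s)(c'w_t)$. Then $|\E Q(a,c)|\le K^2N\max_{s,t}|A_{st}|$. Over any deterministic family of $O(n^2)$ pairs $(a,c)$, we have $\max|Q-\E Q|=O_p(\Lambda L\|A\|_F)$.
\item[(b)] Over any deterministic family of at most $3n_2$ unit vectors $a\in\R^{n_2}$, we have $\max|a'Z'u|\le C\sqrt{N\ell_2}$ w.p.a.1.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The bound on the mean follows from $\sum_{h\in\mathbb Z}\|\E w_{t+h}w_t'\|\le K^2$.

Expand both factors in their moving averages. This writes $Q$ as a sum over lags $(h,h')$, with weights $\|\Psi_h\|\|\Psi_{h'}\|$, of forms $\sum B_{st}\eta_s\bar\eta_t$. Here $\|B\|_F=\|A\|_F$, and the pairs $(\eta_t,\bar\eta_t)$ are i.i.d.\ and centered with $L^p$ norms at most $\nu_p$. The part with $s<t$ is a martingale with increments $\bar\eta_t\sum_{s<t}B_{st}\eta_s$. Two applications of (F1) bound its $L^{p/2}$ norm by $p\nu_p^2\|B\|_F$. The part with $s>t$ is treated in the same way, and the centered diagonal needs one application of (F1). So $\|Q-\E Q\|_{L^{p/2}}\le Cp\nu_p^2\|A\|_F$. The maximum costs a factor $O(n^{4/p})$.

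(b) We use Gordin's martingale decomposition. Write the summand as $Y_t=(a'w_t)(c'w_t)$ with unit $a,c$; it has mean zero. Let $\F_t=\sigma(\eps_s:s\le t)$, and put
\[
\psi_{t,k}(a)=\E(a'w_{t+k}|\F_t),\qquad E_t(a)=\sum_{k,i\ge0}|a'\Psi_{k+i}\eps_{t-i}| .
\]
Then $\sum_k|\psi_{t,k}(a)|\le E_t(a)$ and $\|E_t(a)\|_{L^p}\le K\nu_p$. Define
\[
\Gamma_t=\sum_{k\ge0}\E(Y_{t+k}|\F_t)=\sum_{k\ge0}\big\{\psi_{t,k}(a)\psi_{t,k}(c)-\E\,\psi_{t,k}(a)\psi_{t,k}(c)\big\},
\]
so that $|\Gamma_t|\le E_t(a)E_t(c)+K^2$. With $D_t=\Gamma_t-\E(\Gamma_t|\F_{t-1})$,
\[
\sum_{t\le N}Y_t=\sum_{t\le N}D_t+\E(\Gamma_1|\F_0)-\E(\Gamma_{N+1}|\F_N).
\]
The $D_t$ and the two boundary terms have $L^{p/2}$ norm at most $C\nu_p^2$. By Markov's inequality, with probability $1-O(1/L)$ all of them, over the whole family, are at most $CM^2$ in absolute value.

Since $\psi_{t,k}(a)=a'\Psi_k\eps_t+\psi_{t-1,k+1}(a)$, the conditional Minkowski inequality gives
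\[
\E(D_t^2|\F_{t-1})\le C\{1+E_{t-1}(a)^2+E_{t-1}(c)^2\}.
\]
By Cauchy--Schwarz, $E_t(a)^2\le K\sum_{k,i}\|\Psi_{k+i}\|\,\eta_{k+i,t-i}^2$, where $\eta_{h,t}=a'\Psi_h\eps_t/\|\Psi_h\|$ and terms with $\Psi_h=0$ are omitted. For fixed $(k,i)$, the time average of $\eta_{k+i,t-i}^2$ has mean at most one. By (F1) its centered $L^{p/2}$ norm is at most $C\nu_p^2\sqrt{p/N}$. The weights $\|\Psi_{k+i}\|$ sum to at most $K$, so uniformly over the family
\[
N^{-1}\sum_t\E(D_t^2|\F_{t-1})\le C+O_p(M^2\sqrt{L/T})=C+o_p(1).
\]
Apply (F4) to $\min(\pm D_t,CM^2)$, with $x$ a large multiple of $\sqrt{N\ell_2}$. Since $M^2\sqrt L=o(\sqrt N)$, a union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sel}}

Decreasing $\kappa$ if necessary, assume $\kappa\le1/(2K)$, and take $A_2\ge2/\kappa$. For large $T$, \eqref{eq:betamin} implies $\beta_*\ge(2A_2+1)\lambda_1$ and $\gamma_*\ge(2A_2+1)\lambda_2$.

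\medskip\noindent\emph{Part (b) and the first step.}
By \eqref{eq:filtered}, $Fy=\tX\beta_0+(\sigma/b)U$, with $U$ as in Lemma~\ref{l:key} for $a=(1,0',\gamma_0')'/\sigma$ and $r=0$. For large $A_1$, that lemma verifies w.p.a.1 the design and noise conditions in both parts of Proposition~\ref{p:det}, with $\lambda=\sigma\lambda_1$. Proposition~\ref{p:det}(b) then proves part (b) of the theorem. Proposition~\ref{p:det}(a) shows that $h=\beta_0-\tilde\beta$ satisfies
\begin{equation}\label{eq:h}
\|h\|=O_p(\sigma/b),\qquad\|h\|_1=O_p(\sigma\sqrt m/b).
\end{equation}

\medskip\noindent\emph{The second step.}
Here $S=S_2$. The response is $HZ\gamma_0+H(u+Xh)$. Put
\[
\hat\Sigma=Z'HZ/N,\qquad\xi=Z'H(u+Xh)/N .
\]
Extending vectors on $S$ by zero, let $a_j=\Sigma_{SS}^{-1}\iota_j$ for $j\in S$ and $a_j=\iota_j-\Sigma_{SS}^{-1}\Sigma_{Sj}$ for $j\notin S$. Let $\mathcal A$ consist of all the $a_j$ and $\iota_j$. These vectors are deterministic and have norm at most $C$.

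The matrix $I-H$ has entries at most $1/b$ and Frobenius norm $\sqrt m$, and $\|H\|_F\le\sqrt N$. Lemma~\ref{l:mom}(a) gives
\[
\mu:=\max_{a,c\in\mathcal A}|a'(\hat\Sigma-\Sigma)c|=O_p\Big(\frac1b+\frac{\Lambda L}{\sqrt T}\Big),\qquad
\max_{a\in\mathcal A}\frac{|a'Z'(I-H)u|}{N}=O_p\Big(\frac{\Lambda L}b\Big).
\]
By Assumption~\ref{a:growth}, $s_2\mu\sqrt L=o_p(1)$. Since $\delta'\hat\Sigma\delta\ge\|\delta\|^2/K-\mu\|\delta\|_1^2$, the matrix $HZ$ satisfies $\RE(s_2,\kappa)$ w.p.a.1.

Next, $HX=AV$, where $A$ is $H$ times the matrix that forms partial sums within each block. The matrix $A$ is block diagonal with entries in $[-1,1]$, so $\|A\|_F\le b\sqrt m$. By Lemma~\ref{l:mom}(a), the vector $X'HZa/N$ has a mean of Euclidean norm at most $C$. Its deviation from the mean has sup-norm $O_p(\Lambda L/\sqrt m)$, uniformly in $a\in\mathcal A$. With \eqref{eq:h},
\[
\max_{a\in\mathcal A}\frac{|a'Z'HXh|}N\le C\|h\|+O_p(\Lambda L/\sqrt m)\|h\|_1=O_p\Big(\frac{\sigma\Lambda L}{b}\Big).
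\]
Now $\sigma\Lambda L/b=O(\sigma s_1\Lambda L^2/T)=o(T^{-1/2})$. Therefore
\begin{equation}\label{eq:score}
\max_{a\in\mathcal A}|a'\xi-a'Z'u/N|=o_p(T^{-1/2}),
\end{equation}
and Lemma~\ref{l:mom}(b) gives $\max_{a\in\mathcal A}|a'\xi|\le C\sqrt{\ell_2/T}$ w.p.a.1.

The error of least squares on $S$ is $d=\hat\Sigma_{SS}^{-1}\xi_S$, extended by zero. W.p.a.1 it satisfies $\|d\|_1\le s_2\|\xi\|_\infty/\kappa$, so
\begin{equation}\label{eq:rem}
\max_{a\in\mathcal A}|a'(\hat\Sigma-\Sigma)d|\le\mu\|d\|_1=o_p(T^{-1/2}).
\end{equation}
We have $(\xi-\hat\Sigma d)_S=0$. Also $a_j'\Sigma d$ equals $d_j$ for $j\in S$ and zero for $j\notin S$. Consequently
\begin{equation}\label{eq:id}
a_j'\xi-a_j'(\hat\Sigma-\Sigma)d=\begin{cases}d_j,&j\in S,\\(\xi-\hat\Sigma d)_j,&j\notin S.\end{cases}
\end{equation}
So w.p.a.1 both $\|d\|_\infty$ and $\|\xi-\hat\Sigma d\|_\infty$ are at most $C\sqrt{\ell_2/T}\le\lambda_2/2$. By Proposition~\ref{p:det}(b), $\hat\gamma=\gamma_0+d$ and $\sgn\,\hat\gamma=\sgn\,\gamma_0$ w.p.a.1.

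\medskip\noindent\emph{The third step.}
We have
\[
F(y-Z\hat\gamma)=\tX\beta_0+b^{-1}(Gu+r),\qquad r=GZ(\gamma_0-\hat\gamma),
\]
and w.p.a.1 $\|r\|^2\le C\|GZ_{S_2}\|^2s_2L/T$. By Lemma~\ref{l:bn}, $GZ_{S_2}$ is within $O_p(\sqrt{ms_2}/b)$, in Frobenius norm, of the matrix with i.i.d.\ rows $\zeta_k'$, where $\zeta_k=\sum_ig_i(\Psi_z\eps_{ki})_{S_2}$. We have $\|\E\zeta_k\zeta_k'\|\le C$, and (F1) gives
\[
\E\max_k\|\zeta_k\|^2\le s_2\,\E\max_{k,j}\zeta_{kj}^2\le Cs_2LM^2 .
\]
By (F5), $\|GZ_{S_2}\|^2=O_p(m+s_2M^2L^2)$. Hence
\[
\|r\|^2=O_p\big((s_1s_2L^2+s_2^2M^2L^3)/T\big)=o_p(1).
\]
Lemma~\ref{l:key} now applies to $U=Gu+r$, with $a=(1,0',0')'$. By Proposition~\ref{p:det}(b), w.p.a.1 $\sgn\,\hat\beta=\sgn\,\beta_0$ and
\begin{equation}\label{eq:bhat}
b(\hat\beta-\beta_0)_{S_1}=\tX_{S_1}^+U .
\end{equation}
This proves part (a). \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Part (a) follows from Theorem~\ref{thm:sel}. Part (b) follows from \eqref{eq:bhat} and Lemma~\ref{l:key}(c). For (c), add $a=\Sigma_{S_2S_2}^{-1}\delta_2$ to $\mathcal A$. By \eqref{eq:id} and linearity, $\delta_2'd_{S_2}=a'\xi-a'(\hat\Sigma-\Sigma)d$. Now use \eqref{eq:score} and \eqref{eq:rem}. \qed

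\section{Proof of Theorem \ref{thm:sharp} and Proposition \ref{p:ols}}

We use change-of-measure arguments from channel coding. For their use in sparse regression with independent observations, see \citet{sc} and \citet{rxz}. In this appendix we write $s,n,S$ for $s_1,n_1,S_1$, and put $\ell=\log(n/s)$ and $R=s\ell$. Under the conditions of Theorem~\ref{thm:sharp}, $\ell\ge c_0\log n\to\infty$, so $s=o(R)$. Also $R=o(T)$.

Let $J$ be the $T\times T$ lower triangular matrix of ones, so that the full data matrix is $X=JV$. The matrix $(JJ')^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. The eigenvalues of $JJ'$ are $\mu_i=\{4\sin^2((2i-1)\pi/(4T+2))\}^{-1}$, and so
\begin{equation}\label{eq:mu}
\frac{4T^2}{\pi^2(2i-1)^2}\le\mu_i\le\frac{(2T+1)^2}{4(2i-1)^2}.
\end{equation}
Write $\rho=2\sinh\varphi\ge0$. Since $\det J=1$, the three-term recursion for tridiagonal determinants gives
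\begin{equation}\label{eq:det}
\prod_{i\le T}(1+\rho^2\mu_i)=\det\{(JJ')^{-1}+\rho^2I\}=\frac{\cosh((2T+1)\varphi)}{\cosh\varphi}\le e^{2T\varphi}\le e^{T\rho}.
\end{equation}
In the eigenbasis of $JJ'$, the Gaussian model with $\gamma_0=0$ reads
\begin{equation}\label{eq:seq}
Y_i=\sum_jX_{ij}\beta_{0j}+U_i,\qquad X_{ij}\sim N(0,\mu_i),\quad U_i\sim N(0,1),
\end{equation}
with all the $X_{ij}$ and $U_i$ independent.

\subsection{The lower bounds}

Draw $S$ uniformly among the sets of size $s$, and let $\beta_0$ equal $(2-\tau)x_T$ on $S$. Then $\rho=\|\beta_0\|=(2-\tau)R/T$. Let $P$ be the joint law of $(S,X,Y)$. Let $Q$ be the law under which $(S,X)$ is unchanged and the $Y_i$ are independent $N(0,1+\rho^2\mu_i)$ variables, independent of $(S,X)$. The $I(0)$ variables are independent noise under both laws. Under $P$,
\[
\log\frac{dP}{dQ}=\frac12\sum_i\log(1+\rho^2\mu_i)+\frac12\sum_i\Big(\frac{Y_i^2}{1+\rho^2\mu_i}-U_i^2\Big).
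\]
By \eqref{eq:det}, the first term is at most $(1-\tau/2)R$. The second has mean zero and variance
\[
\sum_i\frac{\rho^2\mu_i}{1+\rho^2\mu_i}\le\sum_i\log(1+\rho^2\mu_i)\le2R .
\]
So $dP/dQ\le e^{(1-\tau/4)R}$ with $P$-probability tending to one. Under $Q$ the data are independent of $S$, so any estimator $\hat S$ has $Q(\hat S=S)\le\binom ns^{-1}\le e^{-R}$. Hence, uniformly over estimators,
\[
P(\hat S=S)\le o(1)+e^{-\tau R/4}\to0 .
\]

For $\mathcal R_2$, place one coefficient $\rho=\sqrt{(2-\tau)\log(n_2)/T}$ at a uniformly chosen position. The same argument applies with $\mu_i=1$ and $R=\log n_2$, because $T\log(1+\rho^2)\le(2-\tau)\log n_2$.

\subsection{The upper bound}

It suffices to treat $\beta_*\ge(2+2\tau)x_T$ with $\tau\le1/2$. Use the first $T_1=\lceil(1-\tau/3)T\rceil$ observations as the first segment, and split the rest into two segments of length at least $\tau T/7$. The filter $F$, applied within a segment, depends only on the $w_t$ of that segment. So the three stages below use independent data. Put $\vartheta=R/T_1$. Then
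\begin{equation}\label{eq:sig}
\beta_*\ge(2+\tau)\vartheta/\sqrt s .
\end{equation}
Fix $\delta\in(0,1)$, to be chosen at the end. All bounds are uniform in $\beta_0$.

\medskip\noindent\emph{Stage 1: localization.}
Filter the second segment with $m=\lceil A_0s\log n\rceil$ blocks. The block length tends to infinity. For $b\ge3$ we have $\|f\|^2=3/8$. So $\tX$ has i.i.d.\ $N(0,3/8)$ entries, and $Gu\sim N(0,\|g\|^2I)$ is independent of $\tX$. By (F3) and the bound on the expected maximum of Gaussian variables, $\tX$ satisfies $\RE(s,\kappa)$ w.p.a.1. Chi-square and Gaussian tail bounds give $\|\tX'Gu\|_\infty\le C\sqrt{m\log n}$ w.p.a.1. By Proposition~\ref{p:det}(a), the Lasso $\bar\beta$ satisfies $\|\bar\beta-\beta_0\|\le B\vartheta$ w.p.a.1, for a constant $B=B(\tau,c_0)$. We condition on such a $\bar\beta$.

\medskip\noindent\emph{Stage 2: search.}
We construct $\check\beta$ with $\|\check\beta-\beta_0\|<\delta\vartheta$ w.p.a.1. Set
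\[
A=36/\tau,\qquad D=\lceil AR\rceil,\qquad\xi=\frac{\delta^2}{100A},\qquad\eta=\frac{\tau\sqrt\xi}{12},\qquad\rho_0=\eta\vartheta .
\]
Write the first segment in the form \eqref{eq:seq}, with $T_1$ in place of $T$, and keep the coordinates $i\le D$. This is possible because $R=o(T)$. For $\rho\ge0$ and $x\in\R^D$ put
\[
I(\rho)=\frac12\sum_{i\le D}\log(1+\rho^2\mu_i),\qquad\chi_\rho(x)=\sum_{i\le D}\frac{x_i^2}{1+\rho^2\mu_i},\qquad p_\rho(x)=\frac{e^{-I(\rho)-\chi_\rho(x)/2}}{(2\pi)^{D/2}} .
\]
For a fixed vector $h$, the density of $U+Xh$ is $p_{\|h\|}$. The function $I$ is increasing, and
\begin{equation}\label{eq:I}
\frac{T_1\rho}2-1-\frac{(T_1\rho)^2}{D}\le I(\rho)\le\frac{T_1\rho}2 .
\end{equation}
The upper bound is \eqref{eq:det}. The lower bound follows from \eqref{eq:mu}, the product formula $\cosh x=\prod_{i\ge1}\{1+4x^2/(\pi^2(2i-1)^2)\}$, and $\sum_{i>D}(2i-1)^{-2}\le1/(4D)$.

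A \emph{candidate} is a pair $(S',\beta)$ with $|S'|\le s$, $\beta=0$ outside $S'$, and
\[
(\beta-\bar\beta)_{S'}\in(\rho_0/\sqrt s)\,\mathbb Z^{S'},\qquad\|(\beta-\bar\beta)_{S'}\|\le(B+1)\vartheta .
\]
It is \emph{accepted} if $\chi_{\rho_0}(Y-X\beta)\le D+\eta R$. Let $\check\beta$ come from an accepted candidate with the smallest $|S'|$, and let it be zero if none is accepted.

Some candidate $(S,\beta)$ has $\|\beta-\beta_0\|\le\rho_0$. Its statistic is dominated by a $\chi^2_D$ variable, so it is accepted w.p.a.1. We may therefore restrict attention to candidates with $|S'|\le|S|$. For these put $k=|S'\setminus S|$, and note that $|S\setminus S'|\ge k$.

A ball of radius $O(\sqrt s)$ in dimension at most $s$ contains $e^{O(s)}=e^{o(R)}$ integer points. Also $\binom nk\le e^{k\ell+s}$. It follows that:
\begin{itemize}
\item[(i)] there are at most $e^{k\ell+o(R)}$ candidates with a given $k$, uniformly in $k\le s$;
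\item[(ii)] over all candidates, the restriction $\beta_S$ takes at most $e^{o(R)}$ values.
\end{itemize}

Let $\zeta$ have density $p_\rho$, let $\tilde\zeta$ be independent of $\zeta$, and let $t>0$. Then
\begin{align}
\Pr\{\chi_\rho(\zeta)<D-t\}&\le e^{-t^2/(4D)},\label{eq:typ}\\
\Pr\{\chi_\rho(\zeta)\ge D-t,\ \chi_{\rho_0}(\zeta+\tilde\zeta)\le D+\eta R\}&\le e^{t/2+\eta R-I(\rho)}.\label{eq:com}
\end{align}
The first inequality is the lower tail bound for $\chi_D^2$. For the second, \eqref{eq:I} gives $I(\rho_0)\le\eta R/2$. So on the event in \eqref{eq:com},
\[
p_\rho(\zeta)\le e^{t/2+\eta R-I(\rho)}\,p_{\rho_0}(\zeta+\tilde\zeta).
\]
Integrating over $\zeta$ with $\tilde\zeta$ fixed proves \eqref{eq:com}.

\emph{Candidates with $k\ge\xi s$.} Split the residual $Y-X\beta$ into the independent parts
\[
\zeta=U+X_S(\beta_0-\beta)_S,\qquad\tilde\zeta=-X_{S'\setminus S}\,\beta_{S'\setminus S}.
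\]
Here $\rho=\|(\beta_0-\beta)_S\|\ge\sqrt k\,\beta_*$, so $T_1\rho\ge(2+\tau)\sqrt{k/s}\,R$ by \eqref{eq:sig}. Monotonicity of $I$ and \eqref{eq:I} give
\[
I(\rho)\ge(1+\tau/4)\sqrt{k/s}\,R-1\ge k\ell+\tau\sqrt\xi\,R/4-1 .
\]
Take $t=\eta R$. The vector $\zeta$ depends on the candidate only through $\beta_S$. By (ii) and \eqref{eq:typ}, w.p.a.1 $\chi_\rho(\zeta)\ge D-t$ for all candidates. By (i) and \eqref{eq:com}, the probability that a candidate with $k\ge\xi s$ is accepted is at most
\[
o(1)+s\exp\{3\eta R/2-\tau\sqrt\xi\,R/4+o(R)\}=o(1)+\exp\{-\tau\sqrt\xi\,R/8+o(R)\}\to0 .
\]

\emph{Candidates with $k<\xi s$ and $\|\beta-\beta_0\|\ge\delta\vartheta$.} There are at most $e^{\xi R+o(R)}$ of them. Take $\zeta=Y-X\beta$, $\tilde\zeta=0$, $\rho=\|\beta-\beta_0\|$ and $t=\delta R/4$. Then $I(\rho)\ge\delta R/3-1$. By \eqref{eq:typ} and \eqref{eq:com}, the probability that one of them is accepted is at most
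\[
e^{\xi R+o(R)}\big\{e^{-\delta^2R/(64A)}+e^{(\delta/8+\eta-\delta/3)R}\big\}\to0 .
\]
Hence $\|\check\beta-\beta_0\|<\delta\vartheta$ w.p.a.1.

\medskip\noindent\emph{Stage 3: coordinatewise correction.}
If $s<1/\delta$, put $\beta^\dagger=\check\beta$. Then $\|\beta^\dagger-\beta_0\|_\infty\le\sqrt\delta\,\vartheta/\sqrt s$ w.p.a.1. Otherwise filter the third segment with $m=\lceil\delta R\rceil$ blocks, and put
\[
\beta^\dagger=\check\beta+\frac8{3m}\tX'r,\qquad r=Fy-\tX\check\beta=\tX(\beta_0-\check\beta)+Gu/b .
\]
From here on $C$ depends only on $\tau$ and $c_0$. Condition on $\check\beta$ with $\|\check\beta-\beta_0\|<\delta\vartheta$. The rows are then i.i.d.\ Gaussian, and $r_k$ has standard deviation at most $C(\delta\vartheta+1/b)\le C\delta\vartheta$. So $\tX_{kj}r_k$ has mean $\frac38(\beta_0-\check\beta)_j$ and sub-exponential norm at most $C\delta\vartheta$. Since $m\ge c_0\delta s\log n$ and $\delta s\ge1$, Bernstein's inequality and a union bound give, w.p.a.1,
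\[
\|\beta^\dagger-\beta_0\|_\infty\le C\delta\vartheta\Big(\sqrt{\frac{\log n}m}+\frac{\log n}m\Big)\le C\sqrt\delta\,\frac{\vartheta}{\sqrt s}.
\]
Choose $\delta$ so that $C\sqrt\delta<1$. In both cases, set to zero the coordinates of $\beta^\dagger$ of size at most $\vartheta/\sqrt s$. By \eqref{eq:sig}, the result has the signs of $\beta_0$ w.p.a.1. This completes the proof of Theorem~\ref{thm:sharp}. \qed

\subsection{Proof of Proposition \ref{p:ols}}

Let $v=(v_{1t})_{t\le T}$ and $e=(e_t)_{t\le T}$. Let $\Pi$ be the projection orthogonal to the other $s-1$ true regressors, and to the constant if it is included. Then $\Pi$ is independent of $(v,e)$, and the OLS error in the first coordinate is
\[
\frac{v'J'\Pi(v+e)}{\|\Pi Jv\|^2}.
\]
Condition on $\Pi$. The denominator has mean $\|\Pi J\|_F^2$. Since $J+J'=I+\mathbf 1\mathbf 1'$, the numerator has mean $\tr(J'\Pi)\ge\frac12\tr\,\Pi\ge(T-s)/2$. Its variance is at most $3\|\Pi J\|_F^2$.

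Theorem 10.5 of \citet{hmt} states that, for a standard Gaussian $T\times(k+k')$ matrix $\Omega$ with $k,k'\ge2$ and $k+k'\le T$,
\[
\E\|(I-P_{J\Omega})J\|_F\le\Big(1+\frac k{k'-1}\Big)^{1/2}\Big(\sum_{i>k}\mu_i\Big)^{1/2}.
\]
The other true regressors have the form $J\Omega$. Take $k=\lfloor(s-1)/2\rfloor$ and $k'=s-1-k$. By \eqref{eq:mu}, $\|\Pi J\|_F^2=O_p(T^2/s)$.

So the numerator exceeds $T/4$ w.p.a.1, and the denominator is $O_p(T^2/s)$. The error therefore exceeds any given sequence of order $o(s/T)$ w.p.a.1. In particular it exceeds $|\beta_{01}|$. \qed

\end{document}
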